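# The Gap in Finite Convex Integration for Randomly Matched Data

Claude

*Autonomous unpublished manuscript*

We study the gap between the largest and the smallest solution of the finite convex integration problem when $N$ independent points, with a continuous positive density on a convex body of $\mathbb R^d$, are optimally matched to $N$ slopes. For distinct slopes, the mean gap at the data points is a mean effective resistance. For arbitrary prescribed slopes in a fixed ball, it is $O(\log N/N)$ if $d=2$ and $O(N^{-2/d})$ if $d\ge3$. For slopes drawn independently from a compactly supported law, these orders are attained exactly when the law is not singular, and in the plane we find the constant.

## 1. Introduction

Suppose that $N\ge2$ points $x_0,\dots,x_{N-1}$ and $N$ slopes $y_1,\dots,y_N$ are given in $\mathbb R^d$. Pair them by a bijection $\sigma$ which maximizes $\sum_i\langle y_{\sigma(i)},x_i\rangle$, and put $x_i^*=y_{\sigma(i)}$. The optimal pairings are exactly the cyclically monotone ones, that is, those for which the following problem can be solved:

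$$\text{Find a lsc convex } f \text{ with } f(x_0)=\lambda_0 \text{ and } x_i^*\in\partial f(x_i)\text{ for all } i. \tag{Int}$$

Lambert, Crouzeix, Nguyen and Strodiot [1] proved that there is a smallest solution $f^-$ and a largest solution $f^+$. They bounded the gap

$$\epsilon_i=f^+(x_i)-f^-(x_i)$$

by the length of a shortest path from $0$ to $i$, the arc $(j,k)$ having length $\langle x_j^*-x_k^*,x_j-x_k\rangle$, and they compared their construction with Euler's method. On exact gradient data the gap can indeed be of first order. If $x_i^*=x_i$, their bound is an equality, and for random points it has the order of the mesh $h=N^{-1/d}$ (see [11]).

We consider instead data in which the points and the slopes are produced separately and then matched. The gap then measures the non-uniqueness of the empirical Kantorovich potential. It is also the width of the core of a matching market with bilinear surplus, when one payoff is fixed and there are no outside options. Throughout, we assume:

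**(H)** The $x_i$ are independent, with a common density $\rho$ which is continuous and positive on a convex body $\Omega$ and zero outside.

The mean gap $\bar\epsilon_N=\mathbb E\,\epsilon_i$ does not depend on $i\ne0$. We shall see that it is at most of second order, up to a logarithm in the plane. For $d\geq 2$ and any prescribed slopes of norm at most $L$,

$$\bar\epsilon_N\le C\,L\,r_N,\qquad r_N=\begin{cases}(\log N)/N&\text{if } d=2,\\ N^{-2/d}&\text{if } d\ge3.\end{cases}$$

If the slopes are an independent sample from a compactly supported law $\nu$, the order $r_N$ is attained if and only if $\nu$ is not singular. In the plane we prove more precisely that

$$\lim_{N\to\infty}\frac{N}{\log N}\,\bar\epsilon_N=\frac1{2\pi}\int_\Omega\sqrt{\det\nabla^2\varphi(x)}\,dx, \tag{1}$$

where $\varphi$ is the convex function whose gradient carries $\rho$ to $\nu$, and $\nabla^2\varphi$ is its almost everywhere Hessian. No regularity of $\nu$ or $\varphi$ is required. These results come from an exact formula, in which the shortest path of [1] is replaced by an effective resistance.

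The shrinking of the core in large assignment markets was studied qualitatively by Gretsky, Ostroy and Zame [7]. Rates are known for independent surpluses [10] and for finitely many types with idiosyncratic noise [12]. In the geometric setting, the sharp results that we know concern the optimal cost and the optimal map [2, 6, 16], rather than the size of the set of potentials. For $d\ge5$, our upper bound also follows from Lemma 2.1 and the empirical process estimate used in [6], but that method cannot go below $N^{-1/2}$. The closest work is that of Xu [21] on the cost of planar matching between distinct laws. We take from it the law of the cell masses (Proposition 3.2). Extremal potentials also appear in Mordant's study [18] of assignment with independent costs.

Sections 2 and 3 describe $f^-$ and its cells. The resistance formula is proved in Section 4. Small cells are removed in Section 5, and the gap is bounded from both sides in Section 6. Section 7 deals with random slopes, and Section 8 proves (1).

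We write $A:B=\operatorname{tr}(AB)$, and $D^2g$ for the Hessian measure of a convex function $g$. Until the end of Section 6 the slopes are not random, and $c,C$ denote positive constants depending only on $\Omega$ and $\rho$.

## 2. The minimal function as an optimal value

For $w\in\mathbb R^N$, define a convex function and its cells by

$$g_w(x)=\max_j\,[\langle y_j,x\rangle+w_j],\qquad P_j(w)=\{x\in\Omega: g_w(x)=\langle y_j,x\rangle+w_j\}.$$

Let $w^i_j$ be the optimal value for matching the points other than $x_i$ with the slopes other than $y_j$, and put $g^i=g_{w^i}$. Thus $g^i(x)$ is the optimal value of the full problem when $x_i$ is replaced by $x$. The cells of $g^i$ are used in conformal prediction by Ndiaye [19].

Let $\epsilon(i,l)$ be the gap at $x_l$ when the initial condition is imposed at $x_i$. The next two lemmas are forms of the classical relation between extreme prices and marginal values (see Leonard [14]).

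**Lemma 2.1.** *We have $f^-=g^0-g^0(x_0)+\lambda_0$ and*

$$\epsilon(i,l)=g^i(x_i)-g^i(x_l)+g^l(x_l)-g^l(x_i). \tag{2}$$

*Proof.* By [1, Section 3], $f^-(x)-\lambda_0$ is the maximum, over distinct indices $j_0=0,j_1,\dots,j_k$, of

$$\langle x^*_{j_0},x_{j_1}-x_{j_0}\rangle+\dots+\langle x^*_{j_k},x-x_{j_k}\rangle .$$

Replace $x_0$ by $x$, and decompose any pairing into cycles relative to $\sigma$. The cycle through $0$ changes the total value by the above expression. The other cycles do not increase it, since $\sigma$ is optimal. This proves the first claim.

In the same way, the least value of $f(x_l)-f(x_i)$ over the convex functions having the prescribed subgradients is $g^i(x_l)-g^i(x_i)$. Exchanging $i$ and $l$ gives the greatest value, and (2) follows. □

By (2), $\mathbb E\,\epsilon(i,l)=\bar\epsilon_N$ for all $i\neq l$. Also, moving each slope by at most $t$ changes the gap by at most $CNt$. We may therefore work with distinct slopes, and we do so until Theorem 6.2.

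**Lemma 2.2.** *Take any $k$ and any optimal matching of the points other than $x_i$ with the slopes other than $y_k$. A point which receives $y_j$ belongs to $P_j(w^i)$. Moreover, $x_l\in P_{\sigma(l)}(w^i)$ for all $i,l$.*

*Proof.* Replace $x_i$ by a fictitious point which earns $-w^i_j$ when it receives $y_j$. Each of the matchings in the statement extends to an optimal matching of this square problem, of value $0$. Take optimal dual variables, with

$$u_l\ge\langle y_j,x_l\rangle+v_j\quad(l\ne i),\qquad u_*\ge -w^i_j+v_j .$$

Equality holds along every optimal matching. Hence $v_k=w^i_k+u_*$ for all $k$, and the first claim follows. It gives the second one for $l\ne i$. For $l=i$, use $g^i(x_i)=\langle x_i^*,x_i\rangle+w^i_{\sigma(i)}$. □

## 3. The cells and their masses

Put $m_j(w)=\int_{P_j(w)}\rho$ and $\Phi(w)=\int g_w\rho$. Let $\mathcal W$ be the set of those $w$ for which all the masses are positive. For $w\in\mathcal W$ and $u\in\mathbb R^N$, define

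$$F_{jk}=P_j\cap P_k,\qquad c_{jk}=\frac1{|y_j-y_k|}\int_{F_{jk}}\rho(z)\,dz,\qquad \mathcal E(u)=\sum_{j<k}c_{jk}(u_j-u_k)^2 .$$

Integrals over $F_{jk}$ are taken with respect to the surface measure $\mathcal H^{d-1}$. We use the following known result.

**Theorem 3.1** ([8]; see also [13]). *On $\mathcal W$, the function $\Phi$ is of class $C^2$, with gradient $m(w)$ and Hessian $\mathcal E$. The form $\mathcal E$ vanishes only on constant vectors. The map $w\mapsto m(w)$ is a $C^1$ diffeomorphism from $\mathcal W$, taken modulo constants, onto the open unit simplex.*

We regard the $c_{jk}$ as conductances. For $q\in\mathbb R^N$ with zero sum, let

$$R(q)=\sup_u\,[\,2\langle q,u\rangle-\mathcal E(u)\,]=\sup_{\mathcal E(u)>0}\frac{\langle q,u\rangle^2}{\mathcal E(u)} . \tag{3}$$

If $e_j$ denotes the $j$-th unit vector, then $R_{jk}=R(e_j-e_k)$ is the effective resistance between the cells $j$ and $k$. We also put $R_j=R(e_j-m)$. By Theorem 3.1, when $m$ moves with constant velocity $q$,

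$$\frac d{dt}\langle q,w\rangle=R(q). \tag{4}$$

The next proposition and its counting proof are due to Xu [21]. The underlying bijection goes back to the theory of matching fields [4, 15]. We give the argument in our notation.

**Proposition 3.2.** *The vector $m(w^0)$ is uniformly distributed on the unit simplex.*

*Proof.* Draw $N-1+p$ independent points with density $\rho$. Each subset $T$ of $N-1$ of them defines a vector $w^T$, as $x_1,\dots,x_{N-1}$ define $w^0$. Almost surely, each of the other $p$ points lies in a single cell of $w^T$. Let $k_j(T)$ be the number of these points in cell $j$.

Fix an index $l$. By Lemma 2.2, all the points can be assigned to cells containing them, in such a way that cell $l$ is used $k_l$ times and each other cell $j$ is used $k_j+1$ times. This assignment is optimal for these multiplicities, and its value is

$$\sum_z g_{w^T}(z)-\sum_j(k_j+1)w^T_j+w^T_l .$$

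Given the points, the vector $k(T)$ therefore determines the differences $w^T_l-w^T_{l'}$, and hence the cells.

Every point of $T$ lies in at least two cells, since Lemma 2.2 allows any one slope to be omitted. So the cells determine $T$, and $T\mapsto k(T)$ is injective. There are $\binom{N-1+p}{p}$ subsets and equally many count vectors, so this map is bijective. By exchangeability,

$$\frac{p!}{\prod_j k_j!}\;\mathbb E\prod_j m_j(w^0)^{k_j}=\binom{N-1+p}{p}^{-1}.$$

These are the moments of the uniform law. □

Inside an expectation, the symbols $w,m,R_j,R_{jk}$ will always refer to $w^0$, that is, to the cells of $f^-$.

## 4. The gap as an effective resistance

Let $\epsilon^{jk}$ be the gap at the point carrying the slope $y_k$, when the initial condition is imposed at the point carrying $y_j$.

**Theorem 4.1.** *Assume (H), and let the slopes be distinct. For $j\ne k$,*

$$\mathbb E\,\epsilon^{jk}=N\,\mathbb E\,[m_jm_kR_{jk}].$$

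*Consequently,*

$$\bar\epsilon_N=\frac1{N-1}\,\mathbb E\sum_{j,k}m_jm_kR_{jk}=\frac2{N-1}\,\mathbb E\sum_jm_jR_j . \tag{5}$$

*Proof.* Lemma 2.2 gives $g^i(x_l)=\langle x_l^*,x_l\rangle+w^i_{\sigma(l)}$. Substituting in (2), we get

$$\epsilon^{jk}=\sum_i\big(1_{\sigma(i)=j}-1_{\sigma(i)=k}\big)(w^i_j-w^i_k).$$

The point $x_i$ is independent of $w^i$, and almost surely $\sigma(i)$ is the only cell of $w^i$ which contains it. Therefore

$$\mathbb E\,\epsilon^{jk}=N\,\mathbb E\,[(m_j-m_k)(w_j-w_k)]. \tag{6}$$

By Proposition 3.2, this is an integral with respect to Lebesgue measure on the simplex. Integrate by parts along the segments of direction $e_j-e_k$. The function $m_jm_k$ vanishes at both ends, and its derivative is $m_k-m_j$. The function $w_j-w_k$ is bounded, because the cells are nonempty, and its derivative is $R_{jk}$ by (4). This proves the first formula.

Averaging over ordered pairs gives the first equality in (5). The second is the variance identity for the quadratic form $R$. □

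**Example 4.2.** Let $\rho$ be uniform on $[0,1]$. The network is a chain, so $R_{jk}=|y_j-y_k|$ and $\mathbb E\,\epsilon^{jk}=|y_j-y_k|/(N+1)$. This agrees with the sum of the terms $(x^*_{i+1}-x^*_i)(x_{i+1}-x_i)$ found in [1, Section 8]. In higher dimension, many paths conduct in parallel.

## 5. Removing the small cells

Very small cells are an obstacle to estimating (5). We show that they contribute little. For $w,w'\in\mathcal W$, let

$$\begin{aligned}D(w,w')&=\Phi(w)-\Phi(w')-\langle m(w'),w-w'\rangle\\&=\sum_j\int_{P_j(w')}[\,g_w(x)-\langle y_j,x\rangle-w_j\,]\,\rho(x)\,dx .\end{aligned}$$

The following lemma is a real counterpart of Aubin's comparison of the functionals $I$ and $J$ in Kähler geometry [3].

**Lemma 5.1.** *There is $K\geq1$, depending only on $d$ and $\max_\Omega\rho/\min_\Omega\rho$, such that*

$$D(w,w')+D(w',w)\le K\,D(w,w')\qquad\text{for all } w,w'\in\mathcal W.$$

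*Proof.* The integrands are nonnegative, so we may replace $\rho$ by $1$ on $\Omega$. For $t\in[0,1]$ and $x\in\Omega$, put

$$g_t(x)=\min\{(1-t)g_w(x')+t\,g_{w'}(x''):\ x',x''\in\Omega,\ (1-t)x'+tx''=x\}.$$

This function is jointly convex in $(x,t)$, so $\Pi(t)=\int_\Omega g_t$ is convex. Cut the epigraphs over $\Omega$ at a common large height. The truncated epigraph of $g_t$ is the Minkowski combination of those of $g_w$ and $g_{w'}$. By Minkowski's theorem on mixed volumes [20], $\Pi$ is a polynomial of degree at most $d+1$.

Let $x$ be interior to $P_j(w)$. Choosing $x''\in P_j(w')$, we see that $g_t(x)=\langle y_j,x\rangle+(1-t)w_j+tw'_j$ for small $t$. Monotone convergence gives $\Pi'(0)=\langle m(w),w'-w\rangle$. Similarly, $\Pi'(1)=\langle m(w'),w'-w\rangle$. Hence

$$D(w',w)=\int_0^1(1-t)\,|\Pi''(t)|\,dt,\qquad D(w,w')=\int_0^1t\,|\Pi''(t)|\,dt .$$

These integrals define two norms on the polynomials of degree at most $d-1$, and these norms are equivalent. □

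**Proposition 5.2.** *For $0<s<1/(4K)$,*

$$\bar\epsilon_N\le\frac{2}{(N-1)(1-4Ks)}\;\mathbb E\sum_{j:\ m_j\ge s/N}m_jR_j .$$

*Proof.* Fix $j$ and write $m=te_j+(1-t)m'$ with $m'_j=0$. Then $t=m_j$ has density $(N-1)(1-t)^{N-2}$ and is independent of $m'$. Fix $m'$, and let $w(t)$ be the corresponding weights. Put

$$\psi(t)=R(e_j-m')=R_j/(1-t)^2 .$$

By (4), for $0<a<b<1$,

$$D(w(b),w(a))=\int_a^b(t-a)\,\psi\,dt,\qquad D(w(a),w(b))=\int_a^b(b-t)\,\psi\,dt .$$

Apply Lemma 5.1 with $b=1/N$ and let $a\to0$. We obtain $\frac1N\int_0^{1/N}\psi\le K\int_0^{1/N}t\psi$. Since $(1-1/N)^N\ge1/4$, it follows that

$$\int_0^{s/N}t(1-t)^N\psi\,dt\le\frac sN\int_0^{1/N}\psi\,dt\le4Ks\int_0^1t(1-t)^N\psi\,dt .$$

Averaging over $m'$, we get $\mathbb E[m_jR_j1_{m_j<s/N}]\le4Ks\,\mathbb E[m_jR_j]$. Now sum over $j$ and use (5). □

Lemma 5.1 also relates the gap to the quadratic Wasserstein distance $W_2$.

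**Proposition 5.3.** *Let $\rho_N$ and $\nu_N$ be the empirical measures of the points and of the slopes, and put $b_N=\mathbb E\,W_2^2(\rho_N,\nu_N)-W_2^2(\rho,\nu_N)$. Then*

$$b_N\le(1-1/N)\,\bar\epsilon_N\le K\,b_N.$$

*Proof.* Choose $\bar w$ with $m(\bar w)=\bar m=(1/N,\dots,1/N)$. Since $\mathbb E\,m=\bar m$, summing (6) gives

$$(1-1/N)\,\bar\epsilon_N=2\,\mathbb E\langle m-\bar m,w-\bar w\rangle=2\,\mathbb E\,[D(\bar w,w)+D(w,\bar w)].$$

Moreover,

$$\mathbb E\,D(\bar w,w)=\int\langle\nabla g_{\bar w}(x),x\rangle\rho(x)\,dx-\mathbb E\langle x_0^*,x_0\rangle .$$

The first term is the maximal correlation between $\rho$ and $\nu_N$. By exchangeability, the second is the mean maximal correlation between $\rho_N$ and $\nu_N$. Their difference is $b_N/2$, and Lemma 5.1 concludes the proof. □

## 6. Bounds for arbitrary slopes

From now on $d\ge2$, and $|y_j|\le L$ with $L>0$. Put $n_{jk}=(y_k-y_j)/|y_k-y_j|$. For $w\in\mathcal W$, the restriction of $D^2g_w$ to the interior of $\Omega$ is

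$$H=\sum_{j<k}|y_j-y_k|\;n_{jk}\otimes n_{jk}\;\mathcal H^{d-1}|_{F_{jk}} .$$

Testing $\Delta g_w$ against a smooth cutoff equal to $1$ on $\Omega$, we obtain

$$\operatorname{tr}H(\Omega)\le CL. \tag{7}$$

We shall bound the resistances by expressions which are *linear* in $H$. For this reason no information on the shape of the cells is needed. Comparisons of discrete and continuous energies of this kind are familiar for orthodiagonal networks [9].

Let $\omega$ be a bounded probability density vanishing outside $\Omega$. The classical Sobolev–Bogovskii kernel is

$$\xi_\omega(x,z)=(z-x)\int_1^\infty\omega(x+t(z-x))\,t^{d-1}dt .$$

It satisfies $|\xi_\omega(x,z)|\le C\|\omega\|_\infty|x-z|^{1-d}$ on $\Omega\times\Omega$. Identify $u\in\mathbb R^N$ with the function equal to $u_j$ on $P_j$. For almost every $x\in\Omega$,

$$\int u\,\omega-u(x)=\sum_{j<k}(u_k-u_j)\int_{F_{jk}}\langle\xi_\omega(x,z),n_{jk}\rangle\,dz .$$

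To see this, write $u(x')-u(x)$ as the sum of the jumps along $[x,x']$, and integrate against $\omega(x')\,dx'$. The segment crosses $F_{jk}$ when $x'=x+t(z-x)$ with $z\in F_{jk}$ and $t\ge1$. The signed Jacobian of this parametrization is $t^{d-1}\langle z-x,n_{jk}\rangle$.

Now put

$$\tilde\xi_\omega(x,z)=\xi_\omega(x,z)+\int\xi_\rho(x',z)\,\omega(x')\,dx'.$$

The added term is bounded. We call *kernel* any finite sum $\xi=\sum_l\chi_l(x)\,\tilde\xi_{\omega_l}(x,z)$, where $(\chi_l)$ is a continuous partition of unity on $\Omega$. Every kernel satisfies, for almost every $x\in\Omega$,

$$\langle m,u\rangle-u(x)=\sum_{j<k}(u_k-u_j)\int_{F_{jk}}\langle\xi(x,z),n_{jk}\rangle\,dz . \tag{8}$$

**Lemma 6.1.** *Split a kernel as $\xi=\xi'+\xi''$. For $s>0$, $z\in\Omega$ and a unit vector $n$, put*

$$\Xi(z,n)=\Big(\int\langle\xi'(x,z),n\rangle^2\rho(x)\,dx\Big)^{1/2}+\Big(\frac Ns\Big)^{1/2}\int|\langle\xi''(x,z),n\rangle|\,\rho(x)\,dx .$$

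*Then, for every $w\in\mathcal W$,*

$$\sum_{i:\ m_i\ge s/N}m_iR_i\le\sum_{j<k}|y_j-y_k|\int_{F_{jk}}\frac{\Xi(z,n_{jk})^2}{\rho(z)}\,dz .$$

*Proof.* Let $\xi_i(z)=m_i^{-1}\int_{P_i}\xi(x,z)\rho(x)\,dx$, and define $\xi_i'$ and $\xi_i''$ in the same way. Average (8) over $P_i$. The Cauchy–Schwarz inequality and (3) give

$$R_i\le\sum_{j<k}|y_j-y_k|\int_{F_{jk}}\frac{\langle\xi_i(z),n_{jk}\rangle^2}{\rho(z)}\,dz .$$

By Jensen's inequality, $\sum_im_i\langle\xi_i',n\rangle^2\le\int\langle\xi',n\rangle^2\rho$. Furthermore,

$$\sum_{m_i\ge s/N}m_i\langle\xi''_i,n\rangle^2\le\frac Ns\Big(\sum_im_i|\langle\xi''_i,n\rangle|\Big)^2\le\frac Ns\Big(\int|\langle\xi'',n\rangle|\,\rho\Big)^2 .$$

The result follows from Minkowski's inequality. □

We come to the main result of this section. Let $\delta_j=\min_{k\ne j}|y_j-y_k|$ and $\bar\delta=\frac1N\sum_j\delta_j$.

**Theorem 6.2.** *Assume (H) and $d\ge2$. For all slopes of norm at most $L$, distinct or not,*

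$$c\,\bar\delta^{\,2}/L\le\bar\epsilon_N\le C\,L\,r_N .$$

*Proof.* By continuity we may take the slopes distinct.

i) Take $s=1/(8K)$ and $\xi=\tilde\xi_\rho$. Let $\xi'$ be the part of $\xi$ where $|x-z|>h=N^{-1/d}$. Then

$$\Xi^2\le C\int_{\Omega\cap\{|x-z|>h\}}|x-z|^{2-2d}dx+CNh^2\le CNr_N .$$

The upper bound follows from Lemma 6.1, (7) and Proposition 5.2.

ii) Put $c_j=\sum_{k\neq j}c_{jk}$. Taking $u=e_j$ in (3) gives $R_j\ge(1-m_j)^2/c_j$. By (7), $\sum_j\delta_j^2c_j\le CL$. Hence, by the Cauchy–Schwarz inequality,

$$\sum_jm_jR_j\ge\frac1{CL}\Big(\sum_j\delta_j\sqrt{m_j}\,(1-m_j)\Big)^2 .$$

With probability at least $1/4$ we have $1/(4N)\le m_j\le1/2$. So the last sum has mean at least $c\sqrt N\,\bar\delta$. Jensen's inequality and (5) give the lower bound. □

With Proposition 5.3, this also shows that $b_N\le CLr_N$ for every choice of the slopes.

## 7. Random slopes

Now let the slopes be independent, with a compactly supported law $\nu$, and independent of the points. Expectations include the slopes, and constants may depend on $\nu$. If $\nu$ has atoms, we move the slopes by at most $N^{-3}$ to make them distinct. This changes $\bar\epsilon_N$ by $O(N^{-2})$. Let $L$ bound the norms of all the slopes. By Proposition 3.2, $m$ is independent of the slopes.

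By Brenier's theorem [5], there is a convex function $\varphi$ on $\Omega$, unique up to a constant, whose gradient carries $\rho$ to $\nu$. It is Lipschitz. By Alexandrov's theorem it is twice differentiable almost everywhere, and $\nabla^2\varphi$ is the density of the absolutely continuous part of $D^2\varphi$.

Let $G$ be the set of interior points where $\nabla^2\varphi$ exists and is positive definite. By the change of variables formula for gradients of convex functions [17, Section 4], the absolutely continuous part of $\nu$ is the image of $\rho|_G$, and its density $\nu_a$ satisfies

$$\nu_a(\nabla\varphi(x))\,\det\nabla^2\varphi(x)=\rho(x)\quad\text{for almost every } x\in G. \tag{9}$$

In particular, $\nu$ is singular if and only if $G$ is negligible.

Let $g_N$ be $f^-$ plus a constant. We normalize $g_N$ and $\varphi$ to vanish at a fixed point of $\Omega$.

**Lemma 7.1.**

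i) *$\sup_\Omega|g_N-\varphi|\to0$ in probability.*

ii) *Every subsequence has a further subsequence along which $\mathbb E\,g_N$ converges locally uniformly on $\mathbb R^d$ to a convex Lipschitz extension $\bar\varphi$ of $\varphi$.*

iii) *Write $D^2\bar\varphi=A\,\tau$ with $\tau=\Delta\bar\varphi$. Then $\tau$ vanishes on $\mathcal H^{d-1}$-negligible sets, and $(\det A)^{1/d}\,\tau=(\det\nabla^2\bar\varphi)^{1/d}dx$.*

*Proof.* The functions $g_N$ are convex and $L$-Lipschitz. Their gradients carry $\rho$ to the measure with masses $m_j$ at the $y_j$. This measure tends weakly to $\nu$ in probability, since $\mathbb E\sum m_j^2\to0$. Compactness and the uniqueness of $\varphi$ give i) and ii).

For iii), a cutoff argument shows that $\tau$ gives mass at most $CLt^{d-1}$ to any ball of radius $t$. This proves the first claim. Let $\mu=(\det A)^{1/d}\tau$ and let $\zeta$ be a mollifier. The function $\det^{1/d}$ is concave and homogeneous on positive semidefinite matrices. Therefore

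$$\int(\mu*\zeta)^d\le\int\det\nabla^2(\bar\varphi*\zeta)\le CL^d,$$

the last step being the area formula. So $\mu$ has a density in $L^d(\mathbb R^d)$, and the second claim follows. □

**Proposition 7.2.** *There is a constant $C_0$, equal to $1/(2\pi)$ when $d=2$, such that*

$$\limsup_{N\to\infty}\frac{\bar\epsilon_N}{r_N}\le C_0\int_\Omega(\det\nabla^2\varphi)^{1/d}dx .$$

*Proof.* We work along a subsequence which realizes the upper limit and satisfies Lemma 7.1 ii).

i) Consider a pair $(\omega,B)$, where $\omega$ is a continuous probability density on $\mathbb R^d$ vanishing outside $\Omega$, and $B$ is positive definite with determinant $1$. Write $|v|_B=\langle Bv,v\rangle^{1/2}$. For $\theta\in S^{d-1}$, put

$$p(z,\theta)=\int_0^\infty\omega(z+t\theta)\,t^{d-1}dt,$$

$$Q(z)=\int_{S^{d-1}}\theta\otimes\theta\,\big(p^2|\theta|_B^{d-2}+\iota\,p\,|\theta|_B^{-2}\big)\,d\theta .$$

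Here $\iota=0$ if $d=2$ and $\iota=1$ otherwise. The field $Q$ is continuous, and $\int p\,d\theta=1$. A change of variable gives

$$t^{d-1}\xi_\omega(z-t\theta,z)=\theta\int_0^\infty\omega(z+t'\theta)\,(t'+t)^{d-1}dt'.$$

Thus, uniformly for $z$ and $z-t\theta$ in $\Omega$,

$$t^{d-1}\tilde\xi_\omega(z-t\theta,z)=p(z,\theta)\,\theta+O(t). \tag{10}$$

Take finitely many pairs $(\omega_l,B_l)$ and a continuous partition of unity $(\chi_l)$. Split the $l$-th term of the corresponding kernel at $|x-z|_{B_l}=h$, putting the far part in $\xi'$. We compute $\Xi$ in polar coordinates around $z$, using (10) and the uniform continuity of $\chi_l\rho$ on $\Omega$. The errors below are uniform in $z$ and $n$.

If $d=2$, the second term of $\Xi$ is bounded for fixed $s$, and

$$\int\langle\xi',n\rangle^2\rho\le\log\frac1h\,\Big[\rho(z)\sum_l\chi_l(z)\int\langle\theta,n\rangle^2p_l^2\,d\theta+o(1)\Big].$$

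If $d\ge3$, we get

$$\int\langle\xi',n\rangle^2\rho\le\frac{h^{2-d}}{d-2}\Big[\rho(z)\sum_l\chi_l(z)\int\langle\theta,n\rangle^2p_l^2\,|\theta|_{B_l}^{d-2}d\theta+o(1)\Big],$$

$$\int|\langle\xi'',n\rangle|\,\rho\le h\Big[\rho(z)\sum_l\chi_l(z)\int|\langle\theta,n\rangle|\,p_l\,|\theta|_{B_l}^{-1}d\theta+o(1)\Big],$$

and we apply Jensen's inequality to the square of the last bracket. In both cases,

$$\frac{\Xi(z,n)^2}{\rho(z)}\le\frac{C_1}2\,Nr_N\Big[\sum_l\chi_l(z)\langle Q_l(z)n,n\rangle+o(1)\Big].$$

Here $C_1=1$ if $d=2$, while for $d\geq 3$ it depends only on $d$, $\rho$ and $s$.

Insert this in Lemma 6.1 and Proposition 5.2, and use (7). We have $\mathbb E\,H\le D^2\,\mathbb E\,g_N$, and the latter measures converge weakly to $A\tau$. Since $\Omega$ is closed,

$$\limsup\frac{\bar\epsilon_N}{r_N}\le\frac{C_1}{1-4Ks}\int_\Omega\sum_l\chi_l\;Q_l:A\;d\tau .$$

Measurable partitions can be approximated in $L^1(\tau)$ by continuous partitions of unity. So the integrand can be replaced by $\min_lQ_l:A$. Letting the pairs run through a countable dense family, we can then replace it by

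$$\gamma(z)=\inf_{\omega,B}\ Q(z):A(z).$$

ii) Let $z$ be interior to $\Omega$, and suppose first that $A=A(z)$ is positive definite. Take $B=A/(\det A)^{1/d}$, and let $\omega(z+v)$ be a function of $|v|_B$ with small support. Then $p=|S^{d-1}|^{-1}|\theta|_B^{-d}$, and hence

$$\gamma(z)\le k_d\,(\det A)^{1/d},\qquad k_d=|S^{d-1}|^{-1}+\iota .$$

For singular $A$, apply this choice to $A+tI$ and let $t\to0$.

Next, let $z$ be a boundary point with a unique supporting hyperplane. As the support of the above density shrinks, its mass in $\Omega$ tends to $1/2$. So some admissible $\omega$ is at most three times that density, and $\gamma(z)\le9k_d(\det A)^{1/d}$. The remaining boundary points form an $\mathcal H^{d-1}$-negligible set [20].

By Lemma 7.1 iii), the boundary contributes nothing to $\int_\Omega\gamma\,d\tau$, and this integral is at most $k_d\int_\Omega(\det\nabla^2\varphi)^{1/d}$. If $d\geq 3$, take $s=1/(8K)$. If $d=2$, let $s\to0$ and note that $k_2=1/(2\pi)$. □

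**Theorem 7.3.** *Assume (H) and $d\ge3$. Let the slopes be independent, with a compactly supported law $\nu$, and independent of the points. If $\nu$ is singular, then $N^{2/d}\,\bar\epsilon_N\to0$. Otherwise, $N^{2/d}\,\bar\epsilon_N$ stays between two positive constants.*

*Proof.* The singular case follows from Proposition 7.2, since $G$ is then negligible. In the other case, the upper bound is given by Theorem 6.2.

By differentiation of measures, there are $b>0$ and a set of positive $\nu$-measure such that every ball of radius $t$ centred in this set has $\nu$-measure at most $bt^d$. Given that $y_j$ lies in this set, we have $\delta_j\ge(2bN)^{-1/d}$ with probability at least $1/2$. Hence $\mathbb E\,\bar\delta\ge cN^{-1/d}$. The lower bound follows from Theorem 6.2 and Jensen's inequality. □

## 8. The particular case of two real variables

In the plane, Proposition 7.2 is sharp. To show this, we use test functions of the slope in (3).

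**Theorem 8.1.** *Assume (H) and $d=2$. Let the slopes be independent, with a compactly supported law $\nu$, and independent of the points. Then*

$$\lim_{N\to\infty}\frac N{\log N}\;\mathbb E\,[f^+(x_1)-f^-(x_1)]=\frac1{2\pi}\int_\Omega\sqrt{\det\nabla^2\varphi(x)}\,dx .$$

*If $\rho$ is uniform on $\Omega$, the limit equals $\frac1{2\pi}|\Omega|^{1/2}\int\sqrt{\nu_a(y)}\,dy$.*

*Proof.* The last statement follows from the first one and (9). In view of Proposition 7.2, it remains to bound the lower limit, and we may suppose that $G$ is not negligible.

i) *Test functions.* Let $S\subset G$ be a compact set on which $\nabla^2\varphi$ is continuous and which is not charged by the singular part of $D^2\varphi$. By Lusin's theorem, the number

$$\Lambda=\frac1{2\pi}\int_S\sqrt{\det\nabla^2\varphi}$$

can be made as close as we wish to the claimed limit.

For $x\in S$, the function $\varphi-\langle\nabla\varphi(x),\cdot\rangle$ has $x$ as its only minimizer on $\Omega$. Hence $\nabla\varphi$ is a homeomorphism from $S$ onto a compact set $S^*$, and $\nu|_{S^*}$ is the image of $\rho|_S$. For $y=\nabla\varphi(x)\in S^*$, put

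$$B(y)=\nabla^2\varphi(x)^{-1},\qquad a(y)=\frac{\sqrt{\det\nabla^2\varphi(x)}}{2\pi\rho(x)},\qquad\beta(y)=\frac1{4\pi^2\rho(x)} .$$

Set $a=0$ outside $S^*$. By (9),

$$\int a\,d\nu=\Lambda,\qquad a^2\nu=\beta\,1_{S^*}\,dy .$$

Extend $B$ to a continuous, bounded and uniformly positive definite field. Extend $\beta$ to a continuous nonnegative function with compact support. Constants may now depend on these choices.

Fix $0<\alpha<1/2$, put $\eta=N^{-\alpha}$, and define

$$u_j(v)=-\tfrac12\,a(y_j)\log\big(\eta^2+|v-y_j|^2_{B(y_j)}\big).$$

If the slopes have been moved, we keep the original $y_j$ in this definition. Since $u_j$ is $C/\eta$-Lipschitz, its values at the slopes change only by $o(1)$.

ii) *The linear terms.* Apply (3) to $R_j$ with the vector $(u_j(y_k))_k$, still denoted by $u_j$. We obtain

$$\sum_jm_jR_j\ge2\sum_jm_ju_j(y_j)-2\sum_{j,k}m_jm_ku_j(y_k)-\sum_jm_j\,\mathcal E(u_j). \tag{11}$$

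The first term has mean $2\Lambda\log(1/\eta)$. The second has bounded mean. Indeed, its diagonal part contributes $O(\log N/N)$. For the other part, $a\nu$ has a bounded density with compact support, so its logarithmic potential is locally bounded.

iii) *The energy.* On $\Omega\times\{|v|\le L\}$, consider the matrix measure

$$M_N=\sum_{k<l}n_{kl}\otimes n_{kl}\;\big(\mathcal H^1|_{F_{kl}}\times\mathcal H^1|_{[y_k,y_l]}\big) .$$

Its first marginal is $H$, so its mass is bounded by (7). The Cauchy–Schwarz inequality on each segment $[y_k,y_l]$ gives

$$\sum_jm_j\,\mathcal E(u_j)\le\int\rho(z)\sum_jm_jZ_j(v):dM_N(z,v),\qquad Z_j=\nabla u_j\otimes\nabla u_j . \tag{12}$$

We first estimate the mean of $Z_j$:

$$\begin{aligned}\mathbb E\,Z_1(v)&\le\int\beta(y)\,\frac{B(y)(v-y)\otimes B(y)(v-y)}{(\eta^2+|v-y|_{B(y)}^2)^2}\,dy\\&=\log\frac1\eta\,\Big[\frac{\pi\beta(v)B(v)}{\sqrt{\det B(v)}}+o(1)\Big].\end{aligned} \tag{13}$$

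The equality holds uniformly for $|v|\le L$. It is obtained by freezing the continuous coefficients at $v$ and substituting $B(v)^{1/2}(v-y)$.

Next we replace $\sum_j m_jZ_j$ by this mean. Write $m_j=\gamma_j/\sum_k\gamma_k$, where the $\gamma_j$ are independent standard exponential variables, independent of the slopes. We have

$$\|Z_j(v)\|\le C\eta^{-2},\qquad\mathbb E\|Z_j(v)\|^2\le C\eta^{-2}.$$

Therefore $\mathbb E\|\gamma_jZ_j(v)\|^q\le q!\,(C\eta^{-2})^{q-1}$ for all integers $q\ge2$. Bernstein's inequality, applied to each entry, gives

$$\mathbb P\Big(\Big\|\frac1N\sum_j\gamma_jZ_j(v)-\mathbb E\,Z_1(v)\Big\|>1\Big)\le C\exp(-cN^{1-2\alpha}).$$

Also, $|\frac1N\sum_j\gamma_j-1|\le1/\log N$ except with probability at most $2\exp(-cN/\log^2N)$. The $Z_j$ are $C\eta^{-3}$-Lipschitz, so we can take a union bound over a grid of mesh $\eta^3$. It shows that

$$\sup_{|v|\le L}\Big\|\sum_jm_jZ_j(v)-\mathbb E\,Z_1(v)\Big\|\le C$$

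outside an event whose probability decreases faster than any power of $N$. On that event, the same supremum is at most $CN$.

Pass to a subsequence which realizes the lower limit, and along which $\mathbb E\,M_N$ converges weakly to a measure $M$. By (12) and (13),

$$\limsup\frac{\mathbb E\sum_jm_j\,\mathcal E(u_j)}{\log(1/\eta)}\le\int\rho(z)\,\frac{\pi\beta(v)B(v)}{\sqrt{\det B(v)}}:dM(z,v). \tag{14}$$

The left side does not depend on the extension of $\beta$. Letting the extension decrease to $\beta1_{S^*}$, we may restrict the integral to $v\in S^*$.

iv) *The limit measure.* On the support of $M_N$ we have $v\in\partial g_N(z)$. By Lemma 7.1 i), $M$ is therefore carried by the pairs $(z,v)$ such that $z$ minimizes $\varphi-\langle v,\cdot\rangle$ on $\Omega$. For these pairs, $v\in S^*$ if and only if $z\in S$, and then $v=\nabla\varphi(z)$.

By the same lemma, the first marginal of $M$ equals $D^2\varphi$ in the interior of $\Omega$. On $S$ it is $\nabla^2\varphi\,dx$. Since $B(\nabla\varphi):\nabla^2\varphi=2$, the restricted integral in (14) equals

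$$\int_S\rho\cdot\frac{\pi}{4\pi^2\rho}\cdot2\sqrt{\det\nabla^2\varphi}\;dx=\Lambda .$$

Returning to (11), we find

$$\mathbb E\sum_jm_jR_j\ge(\Lambda-o(1))\,\alpha\log N .$$

By (5), $\liminf\bar\epsilon_N/r_N\ge2\alpha\Lambda$. Finally, let $\alpha\to1/2$ and let $S$ exhaust $G$ up to a negligible set. □

For two uniform samples of the unit square, the mean gap is thus equivalent to $\log N/(2\pi N)$. This is also the asymptotic mean squared matching distance found by Ambrosio, Stra and Trevisan [2].

Our results concern the mean gap at the data points. We have not determined the order of $\max_i\epsilon_i$, nor proved that $N^{2/d}\,\bar\epsilon_N$ converges when $d\ge3$ and $\nu$ is not singular.
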